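\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Penalty-Based Compression of Neural Networks:\\
Instability, Penalty Schedules, and a Sharp Convergence Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to compress a neural network is to keep a dense and a compressed copy of the weights, tie them by a quadratic penalty, and apply block coordinate descent (BCD). This paper determines when such a method can converge stably to an optimal compressed network. We study the NN-BCD algorithm for ReLU networks of any depth and width, under low-rank, tensor train or sparsity constraints, with a regularly growing penalty $p_k$. We prove that a lossy, locally optimal compressed network attracts the algorithm \emph{if and only if} $\sum_k 1/p_k=\infty$ and $\sum_k 1/p_k^2<\infty$. These are the Robbins--Monro conditions, although the algorithm is deterministic. No coercivity, boundedness of the iterates, differentiability or second-order condition is assumed. Every such optimum is unstable under every large fixed penalty. If the output layer is dense and the data cannot be interpolated, every fixed-penalty run that keeps the squared loss below an explicit level is unbounded. In a solvable case, we show that the drift caused by a penalty $p_k=o(\sqrt k)$ can multiply the loss by an arbitrarily large factor. The schedule $p_k=\sqrt k\log k$ restores stability, changes only one update, and gives an $\mathcal O(1/k)$ stationarity rate for the unrelaxed problem.
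\end{abstract}

\section{Introduction}\label{sec:intro}
Trained neural networks (NNs) are often too large for the devices that must run them. Pruning \citep{han} and low-rank or tensor train formats \citep{oseledets,novikov} address this by restricting each weight matrix to a structured set, which turns training into a constrained problem.

A natural approach is to split the variables. The learning-compression algorithm \citep{lc} separates the weights from their compressed copy, and auxiliary variable methods \citep{mac,zeng} separate the layers. \citet{li} do both. They replace all coupling constraints by quadratic penalties and obtain NN-BCD, a block coordinate descent algorithm that treats pruning and low-rank formats alike. They prove convergence to a critical point of the penalized objective, assuming that this objective and the weight regularizers are coercive.

\textbf{Research Gaps.} Two questions remain. First, one wants an optimal compressed network, whereas the guarantee concerns a relaxation. Second, the experiments of \citet{li} use no regularizers, and the objective is then not coercive: one layer of a ReLU network can be scaled up and the next scaled down. Classical theory suggests that it is enough to take the penalty large, or to increase it slowly. That theory, however, concerns compact sets of minimizers \citep{fm}, and rescaling destroys compactness.

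Related work does not settle these questions. The guarantee of \citet{lc} needs smoothness and accurate solution of each penalized problem. \citet{akiyama} proves global optimality of a BCD variant for linearly independent inputs, where zero loss is attainable. \citet{xlp} and \citet{tao} give sufficient conditions for whole-sequence convergence of penalty and smoothing methods with a varying parameter, the former for schedule exponents in $(2/3,1)$. There are also warning signs. \citet{lgn} and \citet{kinghorn} observe that a penalized loss can fall while the true error stays high or grows, and \citet{innocenti} show for linear networks that the penalized loss is a weight-dependent rescaling of the true one. We know of no earlier characterization of the penalty schedules under which an optimum is stable.

This paper gives one. Its \textbf{main contributions} are the following.
\begin{itemize}
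\item We prove that a lossy local optimum attracts NN-BCD exactly when the reciprocal penalties satisfy the conditions of \citet{rm} (Theorem~\ref{thm:main}). In particular, a penalty can tend to infinity and still be too slow.
\item We prove that, with a dense output layer and a fixed or slow penalty, divergence occurs from every initialization that leads to a low loss, unless the data can be interpolated (Theorem~\ref{thm:div}).
\item For a two-layer linear model, we identify the predictor to which the diverging weights converge. It does not depend on the penalty level and can be far worse than the optimum at which the run started (Theorem~\ref{thm:case}).
\end{itemize}
Section~\ref{sec:background} fixes notation and tools. Section~\ref{sec:method} presents the algorithm and the general results, and Section~\ref{sec:case} treats the solvable case. Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

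\section{Notation and Research Background}\label{sec:background}
\subsection{Notations}
The Frobenius norm of a matrix, or of a tuple of matrices, is $\|\cdot\|$. The function $\chi_S$ is $0$ on $S$ and $+\infty$ elsewhere. We write $g\in\hat\partial h(u)$, and call $g$ a Fr\'echet subgradient, if $h(u)$ is finite and $h(u')\ge h(u)+\ip{g}{u'-u}+o(\|u'-u\|)$. The letter $C$ denotes constants that may change between lines. They may depend on the problem, the schedule and a given ball, but not on the iteration, the run or the value of a fixed penalty.

\subsection{Compression Sets}
Matrices with at most $\beta$ nonzero entries form a closed semialgebraic cone. So do matrices supported on a given mask, matrices of bounded rank, and matrices whose tensorization has bounded tensor train ranks. We let the compression set $S_i$ of layer $i$ be any nonempty closed semialgebraic cone. A layer is \emph{dense} if $S_i$ is the whole space.

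\subsection{Tame Geometry}
We call a set or function \emph{definable} if it is globally subanalytic. This class contains semialgebraic functions and restrictions of analytic functions to compact balls, and it is closed under first-order definitions. A definable subset of $\mathbb R$ is a finite union of points and intervals \citep{vdm}. We use two further results.
\begin{description}
\item[(T1)] Let $h$ be subanalytic, with closed domain, and continuous on its domain. For each compact set there are $\varepsilon_0,C>0$ and $q\in(1,2)$ such that $|h(u)|\le C\|g\|^q$ whenever $u$ is in that set, $|h(u)|\le\varepsilon_0$ and $g\in\hat\partial h(u)$. This is the \L{}ojasiewicz inequality \citep[Theorem~3.1]{bdl}, made uniform by a finite covering.
\item[(T2)] Let $h$ be definable and lower semicontinuous, with bounded domain. Only finitely many numbers are limits of $h(u_j)$ along sequences with $g_j\in\hat\partial h(u_j)$ and $g_j\to0$ \citep[Corollary~9(iii)]{bdls}.
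\end{description}

\section{Methodology}\label{sec:method}
\subsection{Problem Formulation}
Let $X\in\mathbb R^{n_0\times n}$ be the inputs and $Y\in\mathbb R^{n_N\times n}$ the labels. The network has $N\ge2$ layers with compressed weights $Z_i\in S_i\subset\mathbb R^{n_i\times n_{i-1}}$. For $i<N$ the activation is $\sigma_i(u)=\max\{u,\nu u\}$ with $\nu\in[0,1]$, which covers ReLU, leaky ReLU and linear units. We set $\sigma_N=\mathrm{Id}$. The empirical risk $R\ge0$ is a real analytic function of the output, such as the cross-entropy or the squared loss $R(V)=\|V-Y\|^2/n$. The compression problem is
\begin{equation}\label{eq:true}
\min_{Z\in S}\ J(Z):=R\big(Z_N\sigma_{N-1}(\cdots\sigma_1(Z_1X))\big),\qquad S=S_1\times\dots\times S_N .
\end{equation}
As in \citet{li}, introduce dense weights $W_i$, pre-activations $U_i$ and activations $V_i$, with $V_0=X$. For $x=(Z_i,W_i,U_i,V_i)_{i=1}^N$ define
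\begin{align*}
c_i(x)&=\big(\sqrt\rho\,(U_i-W_iV_{i-1}),\ \sqrt\gamma\,(V_i-\sigma_i(U_i)),\ \sqrt\tau\,(W_i-Z_i)\big),\qquad c=(c_1,\dots,c_N),\\
f(x)&=R(V_N)+\chi_S(Z),\qquad F_p(x)=f(x)+\frac p2\|c(x)\|^2,
\end{align*}
where $\rho,\gamma,\tau>0$ are fixed and $p\ge1$ is the penalty level. This is the objective used in the experiments of \citet{li}, with penalties $p\rho,p\gamma,p\tau$. The Lagrangian of the unrelaxed problem is $\Lambda(x,\lambda)=f(x)+\ip{\lambda}{c(x)}$.

Solving layer by layer shows that $x\mapsto(Z,c(x))$ is a bijection that is locally Lipschitz in both directions. The point with weights $Z$ and $c=0$ is the \emph{forward pass} of $Z$. Consequently, on bounded sets,
\begin{equation}\label{eq:lip}
|R(V_N)-J(Z)|\le C\|c(x)\|.
\end{equation}

For $t>0$, let $T_t$ multiply $Z_{N-1},W_{N-1},U_{N-1},V_{N-1}$ by $\sqrt t$ and divide $Z_N,W_N$ by $\sqrt t$. This rescaling is a standard tool in the study of gradient methods and sharpness \citep{pathsgd,dinh,dhl}. It preserves $f$ and $J$, but not the penalty:
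\begin{equation}\label{eq:scale}
\|c(T_tx)\|^2=\|c(x)\|^2+(t-1)\|c_{N-1}(x)\|^2+(t^{-1}-1)\,\tau\|W_N-Z_N\|^2 .
\end{equation}

\subsection{NN-BCD with a Penalty Schedule}
Fix $\alpha>0$. Iteration $k$ maps $x^{k-1}$ to $x^k$ as follows.
\begin{quote}
For $i=N,\dots,1$, minimize $F_{p_k}$ successively over $V_i$, $U_i$, $W_i$ and $Z_i$. For the blocks $V_N$, $U_i$ $(i<N)$ and $Z_i$, add $\alpha p_k/2$ times the squared distance to the previous value of the block. Break ties arbitrarily.
\end{quote}
For constant $p_k$ this is the algorithm of \citet{li}. Dividing each subproblem by $p_k$ shows that a schedule changes only the $V_N$ update, in which $R$ becomes $R/p_k$. A \emph{run started at $k_0$} is a resulting sequence $x^{k_0-1},x^{k_0},\dots$ with $Z^{k_0-1}\in S$. Starting late means starting with a large penalty.

\begin{definition}[Regular schedule]
A schedule is \emph{regular} if $1\le p_k\uparrow\infty$ and $\theta_k:=p_{k+1}/p_k-1$ satisfies $k\theta_k\to a$ for some $a\in[0,\infty)$.
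\end{definition}
Every schedule $k^a(\log k)^b$ that tends to infinity is regular from some index on. In general $p_k=k^{a+o(1)}$. Thus $\sum p_k^{-2}=\infty$ forces $a\le1/2$, and $\sum p_k^{-2}<\infty$ forces $a\ge1/2$.

\subsection{Convergence Analysis}
Let $Z^*$ be a local minimizer of \eqref{eq:true}, let $x^*$ be its forward pass, and put $\ell=J(Z^*)$.

\begin{definition}[Lossy minimizer]
We call $Z^*$ \emph{lossy} if $Z_N^{*\top}\nabla R(V_N^*)\ne0$ and $J$ is not constant on any neighborhood of $Z^*$ in $S$.
\end{definition}
For the squared loss, put $\ell_Y=\lambda_{\min}(YY^\top)/n$. For one-hot labels this is the smallest class frequency. Any $Z$ whose last layer lacks full row rank has $J(Z)\ge\ell_Y$. Hence every local minimizer with $0<\ell<\ell_Y$ is lossy: $Z_N^{*\top}$ is injective, and scaling $Z_N^*$ changes the loss.

\begin{definition}[Stability and attraction]
A \emph{$\delta$-start} is a point $x^{k_0-1}$ with $\|x^{k_0-1}-x^*\|<\delta$ and $F_{p_{k_0}}(x^{k_0-1})<\ell+\delta$. The minimizer is \emph{stable} if for every $\varepsilon>0$ there are $\delta$ and $k_1$ such that all runs from $\delta$-starts with $k_0\ge k_1$ stay within $\varepsilon$ of $x^*$. It is \emph{attracting} if it is stable and, for some $\delta$ and $k_1$, all these runs satisfy $J(Z^k)\to\ell$.
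\end{definition}
The forward pass of any $Z\in S$ close enough to $Z^*$ is a $\delta$-start.

Write $d_k=\|x^k-x^{k-1}\|$ and $G_k=p_kd_k$. The first two estimates below are those of \citet{zeng} and \citet{li}, with the dependence on the penalty made explicit.

\begin{lemma}[Decrease and Subgradient Bounds]\label{lem:basic}
With $\kappa=\min\{\alpha,\gamma,\tau\}/2$,
\begin{equation}\label{eq:dec}
F_{p_k}(x^k)\le F_{p_k}(x^{k-1})-\kappa p_kd_k^2 .
\end{equation}
If $x^{k-1}$ and $x^k$ lie in a given ball, there is $g^k\in\hat\partial F_{p_k}(x^k)$ with
\begin{equation}\label{eq:sub}
\|g^k\|\le CG_k,\qquad p_k\|c(x^k)\|\le C\big(\|\nabla R(V_N^k)\|+\|g^k\|\big).
\end{equation}
Moreover, $(g^k,c(x^k))\in\hat\partial\Lambda(x^k,p_kc(x^k))$.
\end{lemma}

The drift we must detect changes $F_p$ only at order $1/p$. We therefore magnify the objective:
\[
\Psi_p(x)=p\,(F_p(x)-\ell),\qquad D_p(x)=\frac{\partial\Psi_p(x)}{\partial p}=f(x)-\ell+p\|c(x)\|^2=\Lambda(x,pc(x))-\ell .
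\]
The last identity lets the \L{}ojasiewicz inequality for $\Lambda$ control the effect of changing the penalty. In the next lemma, $\ell$ may be any real number.

\begin{lemma}[Two Lyapunov Functions]\label{lem:lyap}
Fix a regular schedule and a closed ball $\cB$. There is $C_1$ such that $F_p(x)\ge J(Z)-C_1/p$ on $\cB$ and the following holds for $H_k=F_{p_{k+1}}(x^k)+C_1/p_{k+1}$. For each $\ell$ there are $k_1$, $\varepsilon_1\in(0,1]$ and $q\in(1,2)$ such that every segment $x^{k_0-1},\dots,x^K$ of a run that lies in $\cB$ and has $k_0\ge k_1$ satisfies
\begin{equation}\label{eq:H}
H_k\le H_{k-1}-\tfrac\kappa2p_kd_k^2\qquad(k_0\le k\le K).
\end{equation}
Call the segment \emph{admissible} if also $\ell\le H_K$ and $H_{k_0-1}\le\ell+\varepsilon_1$. On an admissible segment,
\begin{equation}\label{eq:D}
|D_{p_k}(x^k)|\le C(\|g^k\|+1/p_k)^q .
\end{equation}
If $a\le1/2$, there is a summable sequence $e_k\ge0$, independent of the run, such that admissible segments satisfy
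\begin{equation}\label{eq:Psi}
\Psi_{p_{k+1}}(x^k)\le\Psi_{p_k}(x^{k-1})-\tfrac\kappa2G_k^2+e_k .
\end{equation}
The same statements hold for all sufficiently large constant penalties, with $e_k=0$.
\end{lemma}

So under a slow schedule the algorithm descends on $\Psi_p$, up to a summable error. The limit of this landscape has no local minimum at a lossy network.

\begin{lemma}[Descent by Rescaling]\label{lem:psi}
Let $Z^*$ be a lossy local minimizer and $\psi(x)=\liminf_{y\to x,\,p\to\infty}\Psi_p(y)$. Then $-\infty<\psi(x^*)\le0$, and there is $b\in\mathbb R$ such that for all $t>0$,
\begin{equation}\label{eq:concave}
\psi(T_tx^*)\le\psi(x^*)+\frac{\|Z_N^{*\top}\nabla R(V_N^*)\|^2}{2\gamma}\Big(1-\frac1t\Big)+b\,(t-1).
\end{equation}
In particular, $\psi(T_tx^*)<\psi(x^*)$ for values of $t$ arbitrarily close to $1$.
\end{lemma}

These lemmas lead to the main theorem.

\begin{theorem}[Sharp Convergence Criterion]\label{thm:main}
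Let $Z^*$ be a lossy local minimizer of \eqref{eq:true} and let the schedule be regular. Then $Z^*$ is attracting if and only if
\[
\sum_k\frac1{p_k}=\infty\qquad\text{and}\qquad\sum_k\frac1{p_k^2}<\infty .
\]
More precisely:
\begin{enumerate}
\item If $\sum p_k^{-2}=\infty$, there is $\varepsilon>0$ with this property: for every $\delta>0$ and all sufficiently large $k_0$, there is a $\delta$-start from which every run leaves the $\varepsilon$-ball around $x^*$. The same holds for constant penalties, with ``all sufficiently large $p$'' in place of ``all sufficiently large $k_0$''.
\item If $\sum p_k^{-2}<\infty$, then $Z^*$ is stable. For small $\delta$ and large $k_0$, all runs from $\delta$-starts have finite length.
\item If moreover $\sum p_k^{-1}=\infty$, these runs converge to forward passes of local minimizers of \eqref{eq:true} with loss $\ell$. When $a=1/2$, as for $p_k=\sqrt k\log k$, they also satisfy
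\[
\frac1K\sum_{k=k_0}^{K}\big(\|g^k\|^2+\|c(x^k)\|^2\big)=\mathcal O(1/K).
\]
\item If $\sum p_k^{-1}<\infty$, then $Z^*$ is not attracting.
\end{enumerate}
\end{theorem}

For $p_k=k^a$, the schedules that work are exactly those with $1/2<a\le1$. The exponent $1/3$, which is used to obtain complexity bounds in related single-loop methods \citep{bw,yuan}, is unstable here. The rate in part~3 has the form of the one in \citet{li}. By Lemma~\ref{lem:basic}, however, it measures stationarity and feasibility for the unrelaxed problem.

\begin{remark}[Informal mechanism]
Minimizing over the auxiliary variables gives $F_p\approx J-\|\lambda\|^2/(2p)$, where $\lambda$ collects the backpropagated errors. Among networks of equal loss, the penalty thus prefers those most sensitive to constraint violations, and rescaling makes this sensitivity arbitrarily large. One iteration acts like a step of size $1/p_k$. It therefore makes progress of order $1/p_k$ on $J$ and drifts by order $1/p_k^2$. The drift plays the part that noise plays in stochastic approximation.
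\end{remark}

The next result is global and holds for every initialization.

\begin{theorem}[Divergence under Slow Penalties]\label{thm:div}
Let the penalty be any constant, or a regular schedule with $\sum p_k^{-2}=\infty$.
\begin{enumerate}
\item Every bounded run has a cluster point at which
\begin{equation}\label{eq:balance}
\tau\|W_N^\top\nabla R(V_N)\|^2\le\gamma\|\nabla R(V_N)V_{N-1}^\top\|^2 .
\end{equation}
\item Let $R$ be the squared loss and suppose that $J>0$ on $S$. Assume that the last layer is dense, or that $n_N=1$ and the last two layers are constrained only by their numbers of nonzero entries. Then every run with $\limsup_kJ(Z^k)<\ell_Y$ is unbounded.
\end{enumerate}
\end{theorem}

At a lossy minimizer, $T_tx^*$ violates \eqref{eq:balance} for all small $t$. Each of these equivalent networks therefore has a neighborhood that \emph{every} run leaves. Part~2 shows that coercivity cannot be dropped from the theorem of \citet{li}. The proofs of Theorems~\ref{thm:main} and~\ref{thm:div} use the algorithm only through Lemma~\ref{lem:basic}, so they apply to any method on $F_{p_k}$ that satisfies it.

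\section{Case Study on Weight Pruning}\label{sec:case}
Rescaling does not change the function that a network computes, so one might hope that the drift is harmless. The following case, which can be solved exactly, shows that it is not.

Take $N=2$, $n_1=n_2=1$, linear activation and the squared loss. Let $X$ have full row rank, let $S_1$ be given by a fixed pruning mask, and let $S_2=\mathbb R$. The compressed predictor is the row vector $Z_2Z_1\in S_1$. Suppose that $J^*=\min_SJ>0$, and define
\begin{equation}\label{eq:zeta}
\hat\zeta=\operatorname*{argmin}_{\zeta\in S_1}\ (Y-\zeta X)\big((\gamma^{-1}+\rho^{-1})I+\tau^{-1}X^\top X\big)^{-1}(Y-\zeta X)^\top .
\end{equation}

\begin{theorem}[Limit of the Compressed Predictor]\label{thm:case}
There is $K_0$ with the following property. Let the schedule be regular with $p_k=o(\sqrt k)$ and let $k_0$ be sufficiently large, or let the penalty be a sufficiently large constant. Then every run with $F_{p_{k_0}}(x^{k_0-1})\le J^*-K_0/p_{k_0}$ satisfies
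\[
F_{p_k}(x^k)\to0\qquad\text{and}\qquad Z_2^kZ_1^k\to\hat\zeta .
\]
If $Z^*$ is a global minimizer with $(Z_2^*)^2\ge2\gamma nK_0/J^*$, there is such a starting point with weights $W=Z=Z^*$, at distance $\mathcal O(1/p_{k_0})$ from $x^*$.
\end{theorem}

The limit $\hat\zeta$ does not depend on the penalty level. As $\tau(\gamma^{-1}+\rho^{-1})/\lambda_{\min}(XX^\top)\to0$, it approaches the dense least squares solution with its masked entries deleted. In this regime joint training reduces to pruning without retraining.

For example, let $X$ have rows $(1,0)$ and $(1,\epsilon)$, let $Y=(1,\epsilon)$, and keep only the first input. Then $J^*=\epsilon^2/2$. The dense solution is $(0,1)$, so for small $\tau$ the predictor $\hat\zeta$ is nearly zero and its loss is nearly $(1+\epsilon^2)/2$. The run starts at an optimal network and its penalized loss tends to zero, while its true loss grows by a factor of about $\epsilon^{-2}$. From the same kind of start, the true loss tends to $J^*$ under $p_k=\sqrt k\log k$, by Theorem~\ref{thm:main}.

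\section{Conclusion}\label{sec:conclusion}
For unregularized homogeneous networks, the growth rate of the penalty decides whether NN-BCD converges stably to a lossy optimum. Slow penalties let the weights drift, fast penalties freeze them, and the Robbins--Monro conditions describe the range in between.

The results have limits. The positive statement is local. We assume exact block updates, including the projection onto $S_i$, and we do not treat biases, weight decay or multiplier updates. The general instability concerns the iterates; damage to the loss is proved only in the setting of Section~\ref{sec:case}. Identifying the limiting predictor for deep nonlinear networks remains open.

\appendix
\bigskip
\noindent Appendices~\ref{app:basic}--\ref{app:psi} prove the three lemmas, and Appendices~\ref{app:main}--\ref{app:case} prove the three theorems.

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
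Write $p=p_k$.

\textbf{Decrease.} For a block with a proximal term, comparison with its old value shows that $F_p$ falls by at least $\alpha p/2$ times the squared step. The subproblems for $V_i$ $(i<N)$, $U_N$ and $W_i$ are strongly convex with moduli at least $p\gamma$, $p\gamma$ and $p\tau$. Summing over the blocks gives \eqref{eq:dec}.

\textbf{Subgradient.} Immediately after a block is updated, optimality gives a Fr\'echet subgradient of $F_p$ in that block of norm at most $\alpha pd_k$. The later updates of the sweep change $F_p$, as a function of this block, by a smooth function whose gradient has norm at most $Cpd_k$. Indeed, the only coupling that is nonsmooth in a block is $-p\gamma\ip{V_i}{\sigma_i(U_i)}$ as a function of $U_i$, and $V_i$ is updated before $U_i$. So at $x^k$ each block has a partial Fr\'echet subgradient of norm at most $Cpd_k$.

For a perturbation $h$ of all blocks that keeps $Z$ in $S$, the increment of $F_p$ is the sum of its blockwise increments plus $\mathcal O(\|h\|^2)$. This is clear for the polynomial terms and the terms involving a single block. For the remaining term it follows from $\ip{h_{V_i}}{\sigma_i(U_i+h_{U_i})-\sigma_i(U_i)}=\mathcal O(\|h\|^2)$. Hence the partial subgradients together form $g=g^k\in\hat\partial F_p(x^k)$, with $\|g\|\le CG_k$.

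\textbf{Residuals.} At $x^k$ put $A_i=p\gamma(V_i-\sigma_i(U_i))$, $B_i=p\rho(U_i-W_iV_{i-1})$ and $M_i=p\tau(W_i-Z_i)$. Since $\sigma_i$ is $1$-Lipschitz, the components of $g$ satisfy
\begin{equation}\label{eq:back}
\begin{gathered}
g_{V_N}=\nabla R(V_N)+A_N,\qquad g_{U_N}=B_N-A_N,\qquad g_{W_i}=M_i-B_iV_{i-1}^\top\quad(i\le N),\\
g_{V_i}=A_i-W_{i+1}^\top B_{i+1},\qquad \|g_{U_i}-B_i\|\le\|A_i\|\quad(i<N).
\end{gathered}
\end{equation}
Backward induction bounds every $A_i$, $B_i$ and $M_i$ by $C(\|\nabla R(V_N)\|+\|g\|)$. This completes \eqref{eq:sub}.

\textbf{Lagrangian.} With $x=x^k$ and $\lambda=pc(x)$,
\[
\Lambda(y,\mu)-\Lambda(x,\lambda)=F_p(y)-F_p(x)-\tfrac p2\|c(y)-c(x)\|^2+\ip{\mu-\lambda}{c(y)} .
\]
Since $c$ is locally Lipschitz, $(g,c(x))\in\hat\partial\Lambda(x,\lambda)$. \qed

\section{Proof of Lemma~\ref{lem:lyap}}\label{app:lyap}
By \eqref{eq:lip}, $F_p\ge J-C\|c\|+\frac p2\|c\|^2\ge J-C^2/(2p)$ on $\cB$. Take $k_1$ so large that $\theta_k\le1$ for $k\ge k_1$. Write $c^k=c(x^k)$ and $D_k=D_{p_k}(x^k)$.

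\textbf{Proof of \eqref{eq:H}.} By \eqref{eq:sub}, $\|c^k\|\le C(1/p_k+d_k)$. Hence
\[
F_{p_{k+1}}(x^k)-F_{p_k}(x^k)=\tfrac12\theta_kp_k\|c^k\|^2\le C\theta_k/p_k+C\theta_kp_kd_k^2 .
\]
We have $\theta_k/p_k\le2(1/p_k-1/p_{k+1})$, and $C\theta_k\le\kappa/2$ for large $k$. Adding \eqref{eq:dec} gives \eqref{eq:H}, provided $C_1$ is large enough.

\textbf{Proof of \eqref{eq:D}.} On an admissible segment, $0\le H_k-\ell\le\varepsilon_1$ and
\begin{equation}\label{eq:DH}
D_k=H_k-\ell-C_1/p_{k+1}+\tfrac12(1-\theta_k)p_k\|c^k\|^2 .
\end{equation}
Since $f\ge0$, we have $\frac12p_k\|c^k\|^2\le H_k$. So $|D_k|\le C$, which settles the case $\|g^k\|>1$.

If $\|g^k\|\le1$, then $(x^k,p_kc^k)$ lies in a fixed compact set by \eqref{eq:sub}. Apply (T1) to $\Lambda-\ell$ on this set and take $\varepsilon_1=\min\{1,\varepsilon_0/2\}$. By \eqref{eq:DH}, $|D_k|\le\varepsilon_1+C/p_k\le\varepsilon_0$ for large $k_1$. Then (T1) and Lemma~\ref{lem:basic} give $|D_k|\le C(\|g^k\|+\|c^k\|)^q\le C(\|g^k\|+1/p_k)^q$.

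\textbf{Proof of \eqref{eq:Psi}.} Since $\Psi_p$ is quadratic in $p$,
\begin{align*}
\Psi_{p_{k+1}}(x^k)-\Psi_{p_k}(x^k)&=\theta_kp_kD_k+\tfrac12\theta_k^2p_k^2\|c^k\|^2\\
&\le C\theta_kp_kG_k^q+C\theta_kp_k^{1-q}+C\theta_k^2(1+G_k^2).
\end{align*}
By Young's inequality, the first term on the right is at most $\frac\kappa4G_k^2+C(\theta_kp_k)^{2/(2-q)}$. Also $C\theta_k^2\le\kappa/4$ for large $k$. Multiplying \eqref{eq:dec} by $p_k$ gives $\Psi_{p_k}(x^k)\le\Psi_{p_k}(x^{k-1})-\kappa G_k^2$. Thus \eqref{eq:Psi} holds with
\[
e_k=C\big((\theta_kp_k)^{2/(2-q)}+\theta_kp_k^{1-q}+\theta_k^2\big).
\]
The first term is summable because $\theta_kp_k\le k^{-1/2+o(1)}$ and $2/(2-q)>2$. The second is at most $2^q\int_{p_k}^{p_{k+1}}u^{-q}\,du$, and the third is $\mathcal O(k^{-2})$.

For a constant penalty, $\theta_k=0$ and the same proof applies once $p$ is large. \qed

\section{Proof of Lemma~\ref{lem:psi}}\label{app:psi}
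Since $\Psi_p(x^*)=0$, we have $\psi(x^*)\le0$. Near $x^*$, local minimality and \eqref{eq:lip} give $\Psi_p\ge\frac12(p\|c\|)^2-Cp\|c\|$. So $\psi(x^*)$ is finite.

Choose $y_j\to x^*$ and $\pi_j\to\infty$ with $\Psi_{\pi_j}(y_j)\to\psi(x^*)$. The same bound shows that $\pi_jc(y_j)$ is bounded, and we may assume that it converges. Let $E$ and $\Delta$ be the components of its limit corresponding to $\sqrt\gamma(V_{N-1}-\sigma_{N-1}(U_{N-1}))$ and $\sqrt\tau(W_N-Z_N)$. Let $b_0$ be the squared norm of the other two components of layer $N-1$.

Given matrices $E'$ and $\Delta'$, let $y_j'$ have the same $Z$ and the same residuals as $y_j$, except that these two residuals are $E'/\pi_j$ and $\Delta'/\pi_j$. Then $y_j'\to x^*$, and $V_N$ changes by exactly the change in $W_NV_{N-1}$. Therefore
\[
\pi_j\big(f(y_j')-f(y_j)\big)\to\ip{P}{E'-E}+\ip{Q}{\Delta'-\Delta},
\]
where $P=Z_N^{*\top}\nabla R(V_N^*)/\sqrt\gamma$ and $Q=\nabla R(V_N^*)V_{N-1}^{*\top}/\sqrt\tau$. Evaluating $\Psi_{\pi_j}$ at $T_ty_j'\to T_tx^*$ and using \eqref{eq:scale}, we get
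\begin{align*}
\psi(T_tx^*)-\psi(x^*)\le{}&\Big[\ip{P}{E'}+\frac t2\|E'\|^2\Big]-\Big[\ip{P}{E}+\frac12\|E\|^2\Big]\\
&+\Big[\ip{Q}{\Delta'}+\frac1{2t}\|\Delta'\|^2\Big]-\Big[\ip{Q}{\Delta}+\frac12\|\Delta\|^2\Big]+\frac{t-1}2b_0 .
\end{align*}
Take $E'=-P/t$ and $\Delta'=-tQ$. The two subtracted brackets are at least $-\|P\|^2/2$ and $-\|Q\|^2/2$. This gives \eqref{eq:concave} with $b=(b_0-\|Q\|^2)/2$.

Since $P\ne0$, the right side of \eqref{eq:concave} is strictly concave in $t$, and it equals $\psi(x^*)$ at $t=1$. For each $u\in(0,1)$ it is therefore below $\psi(x^*)$ at $1+u$ or at $1-u$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Choose $r>0$ such that $J(Z)\ge\ell$ for all $Z\in S$ with $\|Z-Z^*\|\le2r$. Let $\cB$ be the closed ball of radius $2r$ around $x^*$. By Lemma~\ref{lem:lyap}, $\Psi_p\ge-C_1$ on $\cB$, and $H_k\ge\ell$ whenever $x^k\in\cB$. The equivalence follows from the four parts.

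\subsection{Instability: Part 1}
We treat the penalty as an additional variable, a device also used in the analysis of variable smoothing \citep{tao}. Fix an integer $m$ with $1+1/m<q$. Consider the function equal to $\Psi_{s^{-m}}(x)$ for $(x,s)\in\cB\times(0,1]$ and to $+\infty$ elsewhere, and let $\Xi$ be its lower semicontinuous hull. Then $\Xi$ is definable and bounded below, has bounded domain, and agrees with the original function for $s>0$.

Put $\psi^*=\psi(x^*)$. By (T2) there is $\beta>0$ such that $[\psi^*-\beta,\psi^*)$ contains none of the finitely many exceptional values of $\Xi$. By the definition of $\psi^*$, there is $\varepsilon\in(0,r)$ such that $\Psi_p\ge\psi^*-\beta$ on the $\varepsilon$-ball around $x^*$ for all large $p$.

Let $0<\delta<\varepsilon$. Lemma~\ref{lem:psi} gives $\beta'\in(0,\beta)$ and $x'$ with $\|x'-x^*\|<\delta$ and $\psi(x')<\psi^*-2\beta'$. The set
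\[
\{p\ge1:\ \text{there is $y$ with }\|y-x^*\|<\delta\text{ and }\Psi_p(y)<\psi^*-2\beta'\}
\]
is definable and unbounded, so it contains all large $p$. Start at such a point $y$ for $p=p_{k_0}$. Since $F_{p_{k_0}}(y)<\ell$, it is a $\delta$-start. By the choice of $\beta$ and compactness, there is $\mu>0$, independent of $k_0$, such that
\begin{equation}\label{eq:slope}
\psi^*-\beta\le\Xi(x,s)\le\psi^*-\beta'\quad\Longrightarrow\quad\|g\|\ge\mu\ \text{ for all }g\in\hat\partial\Xi(x,s).
\end{equation}

Suppose that a run from $y$ stays in the $\varepsilon$-ball. For large $k_0$, all its segments are admissible and $\sum_{k\ge k_0}e_k\le\beta'$. By \eqref{eq:dec} and \eqref{eq:Psi},
\[
\psi^*-\beta\le\Psi_{p_k}(x^k)\le\psi^*-\beta'\quad(k\ge k_0),\qquad \sum_kp_k^{-2}(p_kG_k)^2=\sum_kG_k^2<\infty .
\]
Since $\sum p_k^{-2}=\infty$, we have $p_k\|g^k\|\to0$ along a subsequence. Along it, \eqref{eq:D} eventually gives $|D_{p_k}(x^k)|\le Cp_k^{-q}$.

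For $s>0$, the derivative of $\Psi_{s^{-m}}(x)$ in $s$ is jointly continuous on the domain. Hence
\[
\big(p_kg^k,\ -m\,p_k^{1+1/m}D_{p_k}(x^k)\big)\in\hat\partial\Xi\big(x^k,p_k^{-1/m}\big).
\]
Along the subsequence, the upper limit of the norm of this vector is at most $Cp_{k_0}^{1+1/m-q}$. For large $k_0$ this contradicts \eqref{eq:slope}. The argument applies unchanged to a large constant penalty.

\subsection{A Length Estimate}
Assume $\sum p_k^{-2}<\infty$. Consider an admissible segment, and put $h_k=H_k-\ell\ge0$ and $h=h_{k_0-1}\le1$. We claim that
\begin{equation}\label{eq:length}
\sum_{k=k_0}^Kd_k\le Ch^{1-1/q}+\omega(k_0),
\end{equation}
where $\omega(k_0)\to0$ as $k_0\to\infty$, independently of the run. By \eqref{eq:DH}, \eqref{eq:D} and \eqref{eq:sub}, there is $C_2$ with $h_k\le C_2(G_k^q+1/p_k)$. We divide the indices into three classes. The first two are handled by the usual \L{}ojasiewicz argument \citep{abs}.

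\textbf{Class 1: $h_k<h_{k-1}/2$.} By \eqref{eq:H}, $d_k\le C\sqrt{h_{k-1}}$. These bounds decrease geometrically along the class, so they sum to at most $C\sqrt h\le Ch^{1-1/q}$.

\textbf{Class 2: $h_k\ge h_{k-1}/2$ and $h_k>2C_2/p_k$.} Here $G_k^q\ge h_{k-1}/(4C_2)$. Since \eqref{eq:H} reads $\frac\kappa2G_kd_k\le h_{k-1}-h_k$, we get $d_k\le C\int_{h_k}^{h_{k-1}}u^{-1/q}\,du$. These bounds sum to at most $Ch^{1-1/q}$.

\textbf{Class 3: all other indices.} They satisfy $h_{k-1}\le4C_2/p_k$.

Suppose $a>1/2$. In a block $2^j\le k<2^{j+1}$, let $i$ be the first index of this class. By \eqref{eq:H}, $\sum_{k\ge i}p_kd_k^2\le C/p_{2^j}$. By Cauchy--Schwarz, the class contributes at most $C2^{j/2}/p_{2^j}$ in this block. These numbers are summable in $j$, and only blocks with $2^{j+1}>k_0$ occur.

Suppose $a=1/2$. Let $i$ be the first index of the class in the whole segment. Then $\Psi_{p_i}(x^{i-1})\le p_ih_{i-1}\le4C_2$. Since $\Psi_p\ge-C_1$, summing \eqref{eq:Psi} gives $\sum_{k\ge i}G_k^2\le C$. Hence $\sum_{k\ge i}d_k\le C(\sum_{k\ge k_0}p_k^{-2})^{1/2}$. This proves \eqref{eq:length}.

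\subsection{Stability and Attraction: Parts 2--4}
\textbf{Part 2.} Let $0<\varepsilon\le r$. A $\delta$-start has $h\le\delta+C_1/p_{k_0}$. Choose $\delta$ small and $k_0$ large enough that
\[
h\le\varepsilon_1,\qquad \delta+Ch^{1-1/q}+\omega(k_0)<\varepsilon,\qquad \ell+1\le\kappa p_{k_0}r^2 .
\]
Suppose that $x^{k_0-1},\dots,x^{K-1}$ lie within $\varepsilon$ of $x^*$. Then \eqref{eq:dec} and \eqref{eq:H} give $\kappa p_Kd_K^2\le H_{K-1}\le\ell+1$. So $d_K\le r$ and $x^K\in\cB$. The segment up to $K$ is therefore admissible, and \eqref{eq:length} shows that $x^K$ lies within $\varepsilon$ of $x^*$. Induction gives stability, and \eqref{eq:length} gives finite length.

\textbf{Part 3.} The limit $\bar x$ is a forward pass, because $\|c(x^k)\|\le C(1/p_k+d_k)\to0$. By \eqref{eq:H}, $\sum G_k^2/p_k<\infty$. Since $\sum1/p_k=\infty$, we have $G_k\to0$ along a subsequence. Along it, \eqref{eq:sub} and \eqref{eq:D} give $p_k\|c(x^k)\|^2\to0$ and $D_{p_k}(x^k)\to0$. Thus $J(\bar Z)=f(\bar x)=\ell$. Since $\|\bar Z-Z^*\|\le r$, the point $\bar Z$ is a local minimizer.

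If $a=1/2$, then \eqref{eq:Psi} gives $\sum G_k^2<\infty$. The rate follows from $\|g^k\|^2+\|c(x^k)\|^2\le C(G_k^2+p_k^{-2})$.

\textbf{Part 4.} Here part~2 applies. For any $\delta$, choose a $\delta$-start that is the forward pass of some $Z'$ with $J(Z')>\ell$, close enough to $x^*$ that late runs stay in $\cB$. By Cauchy--Schwarz and \eqref{eq:H}, such a run has length at most $C(\sum_{k\ge k_0}1/p_k)^{1/2}$. This tends to zero as $k_0\to\infty$. So for large $k_0$ the limit is close to $Z'$ and has loss greater than $\ell$. \qed

\section{Proof of Theorem~\ref{thm:div}}\label{app:div}
Consider a bounded run. We first show that $\sum G_k^2<\infty$. For a constant penalty this follows from \eqref{eq:dec}. For a regular schedule, take a ball containing the run. By \eqref{eq:H}, $H_k\ge0$ eventually decreases to a limit, which we take as $\ell$. Late segments are then admissible and $\Psi_{p_{k+1}}(x^k)\ge-C_1$, so the claim follows from \eqref{eq:Psi}.

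Since $\sum p_k^{-2}=\infty$, there is a subsequence along which $p_k\|g^k\|\to0$ and $x^k\to\bar x$. All limits below are taken along it. Write $\bar R'=\nabla R(\bar V_N)$.

\textbf{Part 1.} The function $t\mapsto F_{p_k}(T_tx^k)$ is smooth by \eqref{eq:scale}. The subgradient inequality, applied on both sides of $t=1$, shows that its derivative there equals $\ip{g^k}{\frac d{dt}T_tx^k|_{t=1}}$. In the notation of \eqref{eq:back}, this gives
\begin{equation}\label{eq:virial}
\gamma^{-1}\|A_{N-1}\|^2\le p_k^2\|c_{N-1}(x^k)\|^2\le\tau^{-1}\|M_N\|^2+p_k\|g^k\|\,\|x^k\| .
\end{equation}
By \eqref{eq:back}, $B_N\to-\bar R'$, $A_{N-1}\to-\bar W_N^\top\bar R'$ and $M_N\to-\bar R'\bar V_{N-1}^\top$. Passing to the limit gives \eqref{eq:balance}.

\textbf{Part 2.} Suppose that the run is bounded and $\limsup J(Z^k)<\ell_Y$. Then $J(\bar Z)<\ell_Y$, so $\bar Z_N$ has full row rank. We show that $\bar R'=0$.

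If the last layer is dense, then $M_N=-g_{Z_N}\to0$. Hence $\bar W_N=\bar Z_N$, and \eqref{eq:virial} gives $\bar Z_N^\top\bar R'=0$. So $\bar R'=0$.

In the second case, choose $j$ with $(\bar Z_N)_j\ne0$. Eventually $(Z_N^k)_j\ne0$, so this entry can be varied freely within $S_N$. Thus $(M_N)_j=-(g_{Z_N})_j\to0$ and $(\bar W_N)_j=(\bar Z_N)_j$. Rescaling only neuron $j$ of layer $N-1$ preserves $S$. It yields \eqref{eq:virial} for row $j$ of $A_{N-1}$ and entry $j$ of $M_N$. In the limit $(\bar Z_N)_j\bar R'=0$, so again $\bar R'=0$.

It follows that $\bar V_N=Y$, and \eqref{eq:sub} gives $c(\bar x)=0$. Hence $J(\bar Z)=0$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:case}}\label{app:case}
Write $w=W_2$, $v=V_1$ and $\xi=(U_1,W_1,Z_1)$ with $Z_1\in S_1$. The constants in this proof do not depend on $w$.

\textbf{The first layer.} The quadratic form $\mathcal Q(v,\xi)=\|c_1\|^2/2$ is positive definite in $\xi$, because $X$ has full row rank. Let $\mathsf Lv$ be its minimizer in $\xi$, and let $\frac12\ip{v}{\Pi v}$, with $\Pi\succeq0$, be its minimum. Eliminating $U_1$ and $W_1$ shows that the $Z_1$ component of $\mathsf LY$ is the vector $\hat\zeta$ of \eqref{eq:zeta}. The updates of $U_1,W_1,Z_1$ have the form
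\begin{equation}\label{eq:sweep}
\xi^k-\mathsf Lv^k=\mathsf M(\xi^{k-1}-\mathsf Lv^k),
\end{equation}
where $\mathsf M$ is a linear map independent of $p_k$. It strictly decreases $\mathcal Q(0,\cdot)$ at every nonzero vector, so it is a contraction in the norm $\mathcal Q(0,\cdot)^{1/2}$.

\textbf{The size of $w$.} Since $wZ_1\in S_1$ and $\|V_2-wZ_1X\|\le C(1+|w|)\|c\|$, we have
\begin{equation}\label{eq:wlarge}
R(V_2)\ge J^*-C(1+|w|)\|c\| .
\end{equation}
Hence $F_p\ge J^*-K_0(1+|w|)^2/(4p)$ for some constant $K_0>0$. If $\Gamma:=J^*-F_p(x)\ge K_0/p$, it follows that $|w|\ge1$ and $w^2\ge p\Gamma/K_0$. In that case $V_2$, $c$, $wv$ and $v$ are bounded by a constant.

\textbf{A lower bound on the steps.} Put $F_k=F_{p_k}(x^k)$ and suppose that $\Gamma=J^*-F_k\ge K_0/p_k$. Drop the index $k$, and write $\Delta=d_k+d_{k+1}$ and $E=\rho(U_2-wv)$. The optimality conditions for $U_2^{k+1}$, $V_2^k$, $Z_2^k$ and $W_2^{k+1}$ give, in that order,
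\[
\gamma(V_2-U_2)=E+\mathcal O(\Delta),\quad \frac{\nabla R(V_2)}p=-E+\mathcal O(\Delta),\quad w-Z_2=\mathcal O(\Delta),\quad \ip Ev=\mathcal O(\Delta).
\]
Equation \eqref{eq:sweep} gives $\xi=\mathsf Lv+\mathcal O(\Delta)$. The optimality condition for $v^k$ then gives
\[
wE=\gamma(v-U_1^{k-1})=\Pi v+\mathcal O(\Delta).
\]
Therefore $\ip v{\Pi v}=w\ip Ev+\mathcal O(\Delta)$. This is at most $C|w|\Delta$ and, since $wv$ is bounded, also at most $C(\|E\|+\Delta)$. Moreover,
\[
w^2\|E\|^2\le C\ip v{\Pi v}+C\Delta^2,\qquad \|c\|^2\le\ip v{\Pi v}+C(\|E\|^2+\Delta^2),\qquad R(V_2)\le Cp^2(\|E\|+\Delta)^2 .
\]
When $\Delta\le1$, we deduce that $\|E\|^2\le C\Delta/|w|$ and $\|c\|^2\le C|w|\Delta$.

Put $u=p\sqrt{\Delta/|w|}+p\Delta$. If $u\le1$, these bounds give $\|E\|+\Delta\le Cu/p$, then $R(V_2)\le Cu^2$ and $\|c\|^2\le Cu/p$. So $F_k\le Cu$, which also holds when $u>1$. Consequently, if $F_k\ge b>0$, there is $\kappa_b\in(0,1]$ such that
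\[
p\Delta\ge\kappa_b\qquad\text{or}\qquad \kappa_b|w|p^{-2}\le\Delta\le1 .
\]
In the first case use $\|c\|\le C$ and $\Gamma\le J^*$. In the second use $\|c\|^2\le C|w|\Delta$ and $w^2\ge p\Gamma/K_0$. Both cases give, for a constant $C_b$,
\begin{equation}\label{eq:two}
\|c\|^2\le C_b\,p^2\Delta^2,\qquad p\Delta^2\ge\frac{\Gamma}{C_b\,p^2}.
\end{equation}

\textbf{The penalized loss tends to zero.} Let $\tilde F_k=F_k+\frac\kappa2p_kd_k^2$ and $\Gamma_0=K_0/p_{k_0}$. By \eqref{eq:dec}, $\tilde F_{k_0}\le J^*-\Gamma_0$, and
\[
\tilde F_{k+1}\le\tilde F_k-\tfrac\kappa4p_k\Delta^2+\tfrac12\theta_kp_k\|c\|^2,\qquad \tilde F_{k+1}\le(1+\theta_k)F_k\le2F_k .
\]
Since $\theta_kp_k^2\to0$, the bounds \eqref{eq:two} show that for each $b>0$ and all $k\ge k(b)$,
\[
\tilde F_k\le J^*-\Gamma_0\quad\Longrightarrow\quad \tilde F_{k+1}\le\max\Big\{2b,\ \tilde F_k-\frac{\kappa\Gamma_0}{8C_b\,p_k^2}\Big\}.
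\]
Here $k(b)$ does not depend on the run, and there is no restriction on $k$ for a constant penalty. Take $b=J^*/4$, with $k_0\ge k(b)$ and $\Gamma_0\le J^*/2$. Induction gives $\tilde F_k\le J^*-\Gamma_0$ for all $k\ge k_0$. Now let $b$ be arbitrary. Since $\sum p_k^{-2}=\infty$, we get $\limsup\tilde F_k\le2b$. Thus $\tilde F_k\to0$.

\textbf{The limit.} It follows that $d_k\to0$, $c(x^k)\to0$ and $w^kv^k\to Y$. By \eqref{eq:wlarge}, $|w^k|\to\infty$. So $w^k/w^{k-1}\to1$ and $Z_2^k/w^k\to1$. Multiplying \eqref{eq:sweep} by $w^k$ gives
\[
w^k\xi^k=\frac{w^k}{w^{k-1}}\,\mathsf M(w^{k-1}\xi^{k-1})+(I-\mathsf M)\mathsf L(w^kv^k).
\]
Since $\mathsf M$ is a contraction, $w^k\xi^k\to\mathsf LY$. Hence $Z_2^kZ_1^k\to\hat\zeta$.

\textbf{The starting point.} Put $p=p_{k_0}$ and $t=2K_0/(J^*p)$, which is at most $1$ for large $p$. Modify $x^*$ by setting $V_2=U_2=V_2^*+t(Y-V_2^*)$ and $V_1=V_2/Z_2^*$. This point lies within $\mathcal O(1/p)$ of $x^*$, and
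\[
F_p=(1-t)^2J^*+\frac{p\gamma nt^2J^*}{2(Z_2^*)^2}\le(1-t)J^*+\frac{tJ^*}2=J^*-\frac{K_0}p .
\]
This completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem[Akiyama(2025)]{akiyama} S.~Akiyama. Block coordinate descent for neural networks provably finds global minima. \emph{NeurIPS}, 2025.
\bibitem[Attouch et~al.(2013)]{abs} H.~Attouch, J.~Bolte, and B.~F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.}, 137:91--129, 2013.
\bibitem[B\"ohm and Wright(2021)]{bw} A.~B\"ohm and S.~J. Wright. Variable smoothing for weakly convex composite functions. \emph{J. Optim. Theory Appl.}, 188:628--649, 2021.
\bibitem[Bolte et~al.(2007a)]{bdl} J.~Bolte, A.~Daniilidis, and A.~Lewis. The \L{}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17:1205--1223, 2007.
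\bibitem[Bolte et~al.(2007b)]{bdls} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 18:556--572, 2007. Numbering as in arXiv:math/0601530.
\bibitem[Carreira-Perpi\~n\'an(2017)]{lc} M.~\'A. Carreira-Perpi\~n\'an. Model compression as constrained optimization, with application to neural nets. Part~I: general framework. arXiv:1707.01209, 2017.
\bibitem[Carreira-Perpi\~n\'an and Wang(2014)]{mac} M.~\'A. Carreira-Perpi\~n\'an and W.~Wang. Distributed optimization of deeply nested systems. \emph{AISTATS}, 2014.
\bibitem[Dinh et~al.(2017)]{dinh} L.~Dinh, R.~Pascanu, S.~Bengio, and Y.~Bengio. Sharp minima can generalize for deep nets. \emph{ICML}, 2017.
\bibitem[van den Dries and Miller(1996)]{vdm} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.
\bibitem[Du et~al.(2018)]{dhl} S.~S. Du, W.~Hu, and J.~D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.
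\bibitem[Fiacco and McCormick(1968)]{fm} A.~V. Fiacco and G.~P. McCormick. \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}. Wiley, 1968.
\bibitem[Han et~al.(2015)]{han} S.~Han, J.~Pool, J.~Tran, and W.~Dally. Learning both weights and connections for efficient neural networks. \emph{NeurIPS}, 2015.
\bibitem[Innocenti et~al.(2024)]{innocenti} F.~Innocenti, E.~M. Achour, R.~Singh, and C.~L. Buckley. Only strict saddles in the energy landscape of predictive coding networks? \emph{NeurIPS}, 2024.
\bibitem[Kinghorn et~al.(2022)]{kinghorn} P.~F. Kinghorn, B.~Millidge, and C.~L. Buckley. Preventing deterioration of classification accuracy in predictive coding networks. \emph{International Workshop on Active Inference}, 2022.
\bibitem[Li et~al.(2023)]{li} C.~Li, J.~Chung, M.~Du, H.~Wang, X.~Zhou, and B.~Shen. On model compression for neural networks: framework, algorithm, and convergence guarantee. arXiv:2303.06815, 2023.
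\bibitem[Liu et~al.(2025)]{lgn} Y.~Liu, Y.~Gu, and M.~K. Ng. Deep learning optimization using self-adaptive weighted auxiliary variables. arXiv:2504.21501, 2025.
\bibitem[Neyshabur et~al.(2015)]{pathsgd} B.~Neyshabur, R.~Salakhutdinov, and N.~Srebro. Path-SGD: path-normalized optimization in deep neural networks. \emph{NeurIPS}, 2015.
\bibitem[Novikov et~al.(2015)]{novikov} A.~Novikov, D.~Podoprikhin, A.~Osokin, and D.~Vetrov. Tensorizing neural networks. \emph{NeurIPS}, 2015.
\bibitem[Oseledets(2011)]{oseledets} I.~V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.}, 33:2295--2317, 2011.
\bibitem[Robbins and Monro(1951)]{rm} H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22:400--407, 1951.
\bibitem[Tao(2026)]{tao} M.~Tao. Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka--\L{}ojasiewicz framework. arXiv:2609.28306, 2026.
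\bibitem[Xu et~al.(2026)]{xlp} J.~Xu, G.~Li, and T.~K. Pong. Kurdyka--\L{}ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263, 2026.
\bibitem[Yuan(2024)]{yuan} G.~Yuan. ADMM for nonconvex optimization under minimal continuity assumption. arXiv:2405.03233, 2024.
\bibitem[Zeng et~al.(2019)]{zeng} J.~Zeng, T.~T.-K. Lau, S.-B. Lin, and Y.~Yao. Global convergence of block coordinate descent in deep learning. \emph{ICML}, 2019.
\end{thebibliography}
\end{document}
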